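\documentclass[3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\st}{subject\; to}
\DeclareMathOperator{\minimize}{minimize}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\bone{{\boldsymbol 1}}

\begin{document}
\begin{frontmatter}
\title{The Complexity of Continuous Rank-One Quadratic Knapsack Problems without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study continuous rank-one quadratic knapsack problems whose objective need not be convex. The best earlier bound for this class is $O(n^2\log n)$.
We solve it exactly in $O(n^2)$ time, and in $O(n\log n)$ expected time when the capacity is uniformly random and all other data are arbitrary.
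We then prove that a worst-case bound $O(n^{2-\varepsilon})$ would give a $(2-\delta)^\nu$ algorithm for satisfiability of CNF formulas with $\nu$ variables and clauses of unrestricted width.
More generally, for rank $k$ and $m$ knapsack constraints, with $k+m\ge2$ fixed, we give an $O(n^{k+m})$ algorithm. The exponent is optimal in the same sense, already with one negative eigenvalue.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A continuous quadratic knapsack problem (QKP) asks for the minimum of a quadratic function on a box cut by a few allocation constraints:
\begin{equation}\label{eq:qkp}
\begin{aligned}
\minimize\quad & f(x)=\tfrac12x^\top Qx-c^\top x,\\
\st\quad & Ax=b,\qquad l\le x\le u.
\end{aligned}
\end{equation}
Here $A\in\RR^{m\times n}$, the bounds are finite, and $Q=V^\top CV$ is given by $V\in\RR^{k\times n}$ and a symmetric $k\times k$ matrix $C$. The rank-one QKP is the case $k=m=1$, that is, $Q=\pm qq^\top$ and $A=a^\top$.

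For a positive diagonal Hessian and $m=1$, Brucker \cite{brucker} gives an $O(n)$ algorithm.
Monabbati \cite{monabbati} treats $Q=qq^\top$. That paper solves the case $m=0$ in $O(n\log n)$ time. For $m=1$ it brackets the optimal multiplier in $O(n^2\log n)$ time and finishes with a numerical search.
The convex case is in fact settled by Megiddo and Tamir \cite{mt}: for fixed $k$ and $m$ it becomes separable after $k$ variables are added, and their method takes $O(n)$ time. What remains is the nonconvex case.

Pardalos and Vavasis \cite{pv} show that quadratic programming is NP-hard with one negative eigenvalue.
For $m=0$ and fixed rank, Allemand et al.\ \cite{afls} enumerate the vertices of a zonotope when $f$ is concave and $c=0$.
Hlad\'ik et al.\ \cite{hcr} allow any $f$. They solve $O(n^{2r+1})$ linear programs, where $r\ge k/2$ is the rank of a possibly nonsymmetric matrix representing a quadratic form of rank $k$.
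Das et al.\ \cite{das} and Dewasurendra and Jayawardhana \cite{dj} prove W[1]-hardness with the rank as parameter. This gives no lower bound at rank one.

Sharkey et al.\ \cite{srg} consider, for $m=1$, the problem
\begin{equation}\label{eq:gen}
\begin{aligned}
\minimize\quad & g(q^\top x)-c^\top x,\\
\st\quad & Ax=b,\qquad l\le x\le u,
\end{aligned}
\end{equation}
where a minimizer and the minimum of $g(S)-\alpha S$ on any compact interval can be found in time $\phi\ge1$. Their algorithm takes $O(n^2\max\{\log n,\phi\})$ time. With $g(S)=-S^2/2$ this is $O(n^2\log n)$, the best bound we know of for the nonconvex rank-one QKP.

In this paper, we make no convexity assumption. We put $d=k+m$, and $k$ and $m$ are fixed unless we say otherwise.
In section~\ref{sec:structure} we describe the solutions through an arrangement of hyperplanes in $\RR^d$. In sections~\ref{sec:alg} and~\ref{sec:lower} we prove three results.
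\begin{enumerate}[(i)]
\item For $d\ge2$, problem \eqref{eq:qkp} is solved exactly in $O(n^d)$ time and problem \eqref{eq:gen} in $O(n^{m+1}\phi)$ time (Theorem~\ref{thm:worst}). In particular, every rank-one QKP takes $O(n^2)$ time.
\item If $b$ is uniform among the feasible right-hand sides, the expected time for \eqref{eq:gen} with $m=1$ is $O(n\max\{\log n,\phi\})$, whatever the other data are. This is a factor $n$ below \cite{srg}. For any $m$, fixed or not, an expected $O(n)$ linear programs suffice (Theorem~\ref{thm:average}).
\item The worst-case exponent $d$ cannot be lowered, even with exactly one negative eigenvalue, unless the Weak Strong Exponential Time Hypothesis fails (Theorem~\ref{thm:lower}). So at rank one each knapsack constraint costs a full factor $n$.
\end{enumerate}
The first result refines the enumeration method of \cite{afls,hcr}. The other two are the main contribution. The running times of our algorithms count arithmetic operations and comparisons, and no general position is assumed.

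\section{Solution structure of the problem}\label{sec:structure}
Let $w_i\in\RR^d$ be the $i$th column of $W=\binom VA$. For problem \eqref{eq:gen} we take $V=q^\top$.

A variable with $w_i=0$ can be fixed at its better bound. If several vectors $(w_i,c_i)$ are multiples $\kappa_i(w,c_0)$ of one vector, we replace their variables by the single variable $\sum\kappa_ix_i$, which ranges over an interval. This takes $O(n\log n)$ time by sorting, and a solution is converted back in $O(n)$ time. We assume that both reductions have been made.

For $y=(\mu,\lambda)\in\RR^k\times\RR^m$ define
\begin{gather*}
r(y)=c-W^\top y,\qquad I(y)=\{i: r_i(y)=0\},\\
B(y)=\{x\in[l,u]\;:\; x_i=u_i\text{ if }r_i(y)>0,\ \ x_i=l_i\text{ if }r_i(y)<0\}.
\end{gather*}
The hyperplanes $H_i=\{y:r_i(y)=0\}$ are distinct. They cut $\RR^d$ into relatively open \emph{faces}. The sets $I(y)$ and $B(y)$ are constant on a face $F$, and we denote them by $I(F)$ and $B(F)$. Let $X(F)$ be the set of $x\in B(F)$ such that
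\begin{equation}\label{eq:X}
Ax=b,\quad\text{and there is }\lambda\in\RR^m\text{ with } r_i(CVx,\lambda)=0\text{ for all }i\in I(F).
\end{equation}
We do not require $(CVx,\lambda)$ to lie in $F$.

We first prove two lemmas. The second is a version of \cite[Observation 2]{hcr}.

\begin{lem}\label{lem:count}
We have $\sum_F(1+|I(F)|)^2=O(n^d)$.
\end{lem}
\begin{proof}
An arrangement of at most $n$ hyperplanes in dimension $p$ has $O(n^p)$ faces. So there are $O(n^d)$ faces in all, and $O(n^{d-1})$ in each $H_i$. For $i\ne j$ the set $H_i\cap H_j$ is empty or has dimension $d-2$, so it contains $O(n^{d-2})$ faces. Summing over indices and over pairs of indices bounds $\sum_F|I(F)|$ and $\sum_F|I(F)|(|I(F)|-1)$ by $O(n^d)$.
\end{proof}

\begin{lem}\label{lem:const}
The function $f$ is constant on $X(F)$.
\end{lem}
\begin{proof}
Let $x,x'\in X(F)$, and let $\lambda$ satisfy \eqref{eq:X} for $x$. Then $\nabla f(x)=-r(CVx,\lambda)-A^\top\lambda$. The vector $x'-x$ is supported on $I(F)$ and lies in the kernel of $A$. Hence $\nabla f(x)^\top(x'-x)=0$, and in the same way $\nabla f(x')^\top(x'-x)=0$. As $f$ is quadratic, $f(x')-f(x)$ is the mean of these two numbers.
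\end{proof}

\begin{thm}\label{thm:structure}
Suppose that the constraints are feasible.
\begin{enumerate}[(i)]
\item For some face $F$, the set $X(F)$ is nonempty and all its points are optimal for \eqref{eq:qkp}.
\item For every feasible $x$ of \eqref{eq:gen}, some $B(F)$ contains a feasible point that is at least as good. If $y=(\mu,\lambda)\in F$, then $c^\top x-\mu q^\top x$ is constant on the feasible part of $B(F)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) At a minimizer $x$, the KKT conditions give $\lambda$ with $x\in B(CVx,\lambda)$. Thus $x\in X(F)$ for the face $F$ containing $(CVx,\lambda)$, and Lemma~\ref{lem:const} applies.

(ii) Let $x'$ maximize $c^\top x'$ subject to $Wx'=Wx$ and $x'\in[l,u]$. By complementary slackness, $x'\in B(y)$ for a dual optimal $y$. For the second claim, write $c^\top x-\mu q^\top x=\lambda^\top b+r(y)^\top x$. The last term is constant on $B(y)$.
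\end{proof}

For problem \eqref{eq:gen} define the concave piecewise linear function
\[
h_b(S)=\max\{c^\top x\;:\;q^\top x=S,\ Ax=b,\ l\le x\le u\}.
\]
Let $p(b)$ be the number of its maximal linear pieces of positive length. The graph of $h_b$ bounds a planar section of a zonotope. Such sections can have $\Omega(n^{m+1})$ edges; see Bern et al.\ \cite{bern} and R\"orig et al.\ \cite{rwz}. The next theorem shows that this is exceptional. We call $b$ \emph{uniform} if $A[l,u]=\{Ax:l\le x\le u\}$ has positive volume in $\RR^m$ and $b$ is uniformly distributed on it.

\begin{thm}\label{thm:pieces}
For every $m\ge1$ and all $q,c,A,l,u$, if $b$ is uniform then $\mathbb E\,p(b)\le n-m$.
\end{thm}
\begin{proof}
The matrix $A$ has rank $m$. If $W$ also has rank $m$, then $b$ determines $q^\top x$, and $p(b)=0$. So let $W$ have rank $m+1$.

Take $S$ in the interior of a piece. By linear programming duality, $h_b(S)$ is the minimum over $y=(\mu,\lambda)$ of
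\[
\mu S+\lambda^\top b+\sum_i\max\{l_ir_i(y),u_ir_i(y)\}.
\]
This function is affine on the closure of each face, and these closures are pointed polyhedra. Hence the minimum is attained at a vertex $y$ of the arrangement. Weak duality gives $h_b(S')\le h_b(S)+\mu(S'-S)$ for all feasible $S'$, so $\mu$ is the slope of the piece. Complementary slackness gives $b\in AB(y)$. Different pieces have different slopes. Therefore $p(b)$ is at most the number of vertices $y$ with $b\in AB(y)$.

For a set $J$ of $m$ indices put $\upsilon_J=|\det A_J|\prod_{i\in J}(u_i-l_i)$. The volume formula for zonotopes \cite{shephard} states that
\[
\vol A[l,u]=\sum_J\upsilon_J,\qquad \vol AB(y)=\sum_{J\subseteq I(y)}\upsilon_J .
\]
If $\upsilon_J>0$, the hyperplanes indexed by $J$ meet in a line. Each vertex on this line is its crossing with one of the other $n-m$ hyperplanes. Summing over vertices, we get $\sum_y\vol AB(y)\le(n-m)\vol A[l,u]$.
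\end{proof}

Other random models have been used to bound the length of parametric paths. Haimovich \cite{haimovich} reverses inequalities at random, and Kelner and Nikolova \cite{kn} perturb the objective. In Theorem~\ref{thm:pieces} only the right-hand side is random.

\section{The algorithms}\label{sec:alg}
We give one algorithm for the worst case and one whose cost depends on $b$. They use three known results.
\begin{itemize}
\item[(T1)] For fixed $d\ge2$, the incidence graph of an arrangement of $n$ distinct hyperplanes whose normals span $\RR^d$ has size $O(n^d)$ and can be built in $O(n^d)$ time, degenerate cases included. It comes with a point of each face and the hyperplane of each $(d-1)$-dimensional face \cite{eos,ess}.
\item[(T2)] For a linear program with $t$ bounded variables and a fixed number of equations, feasibility and the optimal value can be determined in $O(t)$ time \cite{zemel,mt}.
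\item[(T3)] The convex hull of at most $n$ points in the plane can be maintained so that insertions, deletions, extreme point queries and tangent queries take $O(\log n)$ amortized time each \cite{bj}.
\end{itemize}
From (T2) we also get a feasible point in $O(t^2)$ time, by maximizing and fixing the variables one after another.

\subsection{Enumerating the Lagrange multipliers}
To make the normals span $\RR^d$, we add $d$ variables before the reductions of section~\ref{sec:structure}. They have unit columns, zero cost and bounds $[0,0]$. For $i\notin I(F)$ let $x_i^F$ be the value of $x_i$ on $B(F)$, and put
\[
Z(F)=\sum_{i\notin I(F)}x_i^F\,(w_i,c_i).
\]

\begin{algorithm}
\caption{An exact algorithm for problem \eqref{eq:qkp}.}\label{alg:enum}
\begin{algorithmic}[1]
\STATE Build the arrangement of $H_1,\dots,H_n$.
\STATE Compute $I(F)$ and $Z(F)$ for all faces $F$.
\FOR{each face $F$}
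\STATE If $X(F)\neq\emptyset$, find the coordinates in $I(F)$ of one of its points and evaluate $f$ there.
\ENDFOR
\RETURN the best point found, or ``infeasible'' if there is none.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:worst}
Problem \eqref{eq:qkp} can be solved exactly in $O(n^{k+m}+n\log n)$ time. For $m\ge1$, problem \eqref{eq:gen} can be solved exactly in $O(n^{m+1}\phi)$ time.
\end{thm}
\begin{proof}
Algorithm~\ref{alg:enum} is correct by Theorem~\ref{thm:structure}(i). Step 1 is (T1), or a sort if $d=1$.

For step 2, start at the $(d-1)$-dimensional faces in $H_i$ and search downwards in the incidence graph. This visits exactly the faces in $H_i$, in $O(n^{d-1})$ time. Doing so for all $i$ gives the lists $I(F)$. If $F'$ lies in the closure of $F$, then
\[
Z(F)-Z(F')=\sum_{i\in I(F')\setminus I(F)}x_i^F(w_i,c_i),
\]
which is found in $O(|I(F')|)$ time from the stored point of $F$. Compute $Z$ directly for one $d$-dimensional face, and pass to the others across $(d-1)$-dimensional faces. Then obtain $Z$ for each remaining face from one incident face of the next higher dimension. By Lemma~\ref{lem:count} this takes $O(n^d)$ time.

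In step 4, Gaussian elimination removes $\lambda$ from \eqref{eq:X} in $O(1+|I(F)|)$ time and leaves at most $d$ linear equations on $Wx$. The fixed variables enter these equations and $f$ only through $Z(F)$. So (T2) handles the face in $O((1+|I(F)|)^2)$ time, and Lemma~\ref{lem:count} bounds the total. Only the best point is written out in full.

For \eqref{eq:gen} we change step 4. Two uses of (T2) give the range of $S=q^\top x$ on the feasible part of $B(F)$. By Theorem~\ref{thm:structure}(ii), the objective there is $g(S)-\mu S$ plus a constant, which is read from $Z(F)$ and the stored point of $F$. We minimize it in time $\phi$. A solution for the best face is recovered in $O(n^2)$ time.
\end{proof}

\subsection{A sweep that follows one capacity}
Let $m=1$. The sweep in \cite{monabbati} stops at every crossing of two cost lines. We stop only at crossings that involve the partly filled item. This is a weighted form of the level tracing of Edelsbrunner and Welzl \cite{ew}.

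Scale the variables so that $a_i\in\{0,1\}$, and call $i$ an \emph{item} if $a_i=1$. The points $P_i=(q_i,c_i)$ of the items are distinct. For a set $J$ of items write $\langle J\rangle=\sum_{i\in J}(u_i-l_i)$, and put $b'=b-a^\top l$.

For a real $\mu$, the following greedy rule maximizes $(c-\mu q)^\top x$ on the feasible set. Order the items by decreasing $c_i-\mu q_i$. The \emph{critical} item $j$ is the first one at which the accumulated width $\sum(u_i-l_i)$ reaches $b'$. The set $U$ of earlier items goes to the upper bounds, the set $L$ of later items goes to the lower bounds, and $x_j$ takes the remainder. A variable with $a_i=0$ is set by the sign of $c_i-\mu q_i$.

\begin{algorithm}
\caption{A sweep algorithm for problem \eqref{eq:gen} with $m=1$.}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Compute the greedy solution $x$, with $j$, $U$ and $L$, for $\mu\to-\infty$.
\STATE Sort the values $c_i/q_i$ with $a_i=0$. Store the points of $U$ and of $L$ in two structures (T3).
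\WHILE{an unprocessed value $c_i/q_i$ or a later tie of $j$ with another item exists}
\STATE Advance $\mu$ to the first such event.
\STATE At a value $c_i/q_i$, move $x_i$ to its other bound.
\STATE At a tie, let $J$ consist of $j$ and all items tied with it. Order $J$ by increasing $q_i$, refill it greedily, and update $j$, $U$ and $L$.
\STATE Minimize the objective on the segment between the old and the new $x$.
\ENDWHILE
\RETURN the best point found, or the initial $x$ if there was no event.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:average}
Fix any $g,q,c,A,l,u$, and let $b$ be uniform.
\begin{enumerate}[(i)]
\item For $m=1$, Algorithm~\ref{alg:sweep} solves \eqref{eq:gen} exactly in $O(n\max\{\log n,\phi\})$ expected time. In particular, the rank-one QKP takes $O(n\log n)$ expected time.
\item For any $m\geq1$, fixed or not, \eqref{eq:gen} is solved exactly by an expected number $O(n)$ of linear programs and one-variable minimizations. For fixed $m$ the expected time is $O(n^2+n\phi)$.
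\end{enumerate}
Both algorithms are correct for every feasible $b$.
\end{thm}
\begin{proof}
(i) While $j$ is tied with no other item, the sets $U$ and $L$ do not change. At a tie, the items of $J$ are consecutive in the order, and just after it they are ordered by increasing $q_i$. Moreover,
\begin{equation}\label{eq:window}
\langle U\setminus J\rangle\le b'\le\langle U\setminus J\rangle+\langle J\rangle,
\end{equation}
and the first inequality is strict unless $U\setminus J$ is empty. So the new critical item is in $J$, and the algorithm maintains the greedy solution.

At an event both ends of the segment maximize $(c-\mu q)^\top x$. Hence each point of the segment satisfies $c^\top x=h_b(q^\top x)$, and step 7 is one minimization of $g(S)-\mu S$. The first $x$ maximizes $q^\top x$ and the last one minimizes it. The segments thus cover the whole graph of $h_b$, which proves correctness. The best point is written out by running the sweep again up to its event.

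Between ties, the line of slope $\mu$ through $P_j$ has the points of $U$ strictly above it and those of $L$ strictly below it. The next tie is therefore the least larger slope among the at most four tangents from $P_j$ to the two hulls. The set $J$ is extracted by extreme point queries and deletions. Keeping $q^\top x$ and $c^\top x$ up to date, we spend $O(|J|\log n+\phi)$ amortized time on a tie. All other work takes $O(n\log n+n\phi)$ time.

It remains to bound the expected sum of the sizes $|J|$. For a nonvertical line $\ell$ through at least two of the points, let $J_\ell$ be the set of items on it. The line causes at most one tie. If it does, $U\setminus J$ is the set of items strictly above $\ell$, which does not depend on $b$. By \eqref{eq:window} this has probability at most $\langle J_\ell\rangle/D$, where $D$ is the total width of the items. The expected sum is at most
\[
\frac1D\sum_\ell|J_\ell|\,\langle J_\ell\rangle=\frac1D\sum_{i:\,a_i=1}(u_i-l_i)\sum_{\ell\ni P_i}|J_\ell|\le2(n-1),
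\]
because $|J_\ell|\le2(|J_\ell|-1)$ and every other point lies on one line through $P_i$.

(ii) We use the chord method of Eisner and Severance \cite{es}. Four linear programs give the two ends of the graph of $h_b$. For two consecutive known points, let $\mu$ be the slope of their chord. Maximize $(c-\mu q)^\top x$, and then maximize $q^\top x$ among the maximizers. Either the chord lies on the graph, or we obtain a new breakpoint between its ends. Thus $O(1+p(b))$ linear programs determine $h_b$. We minimize $g-h_b$ on each piece and recover $x$ from the best $S$. Now apply Theorem~\ref{thm:pieces}, and (T2) when $m$ is fixed.
\end{proof}

If the density of $b$ is at most $\rho$ times the uniform one, the expectations grow by at most the factor $\rho$. Also, by Markov's inequality, a rank-one QKP takes $O(\delta^{-1}n\log n)$ time for all but a fraction $\delta$ of its feasible capacities.

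\section{Computational lower bounds}\label{sec:lower}
In this section we show that the remaining capacities can be hard. We use the following hypothesis, in the form stated by Kundu et al.\ \cite{kundu}.

\medskip\noindent\textbf{Weak SETH.} \emph{For no $\delta>0$ is there an algorithm that decides the satisfiability of every CNF formula $\mathcal F$ with $\nu$ variables, with clauses of any width, in $2^{(1-\delta)\nu}|\mathcal F|^{O(1)}$ time.}

\medskip
A refutation of the usual bounded-width hypotheses ETH and SETH was announced in 2026. Weak SETH is listed in \cite{kundu} among the hypotheses not known to be ruled out. Our reduction is deterministic and runs on an ordinary RAM. It therefore applies whether time counts bit operations or arithmetic operations, with the hypothesis read in the same model.

\subsection{One product from one constraint}
Let $\|s\|$ be the distance from $s$ to $\ZZ$, and put
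\[
\omega(s)=\|s\|(1-\|s\|),\qquad\psi(s)=s^2+\omega(s).
\]
Then $\|s\|\le2\omega(s)$, and $\psi$ is the convex function that interpolates $s^2$ linearly between consecutive integers.

\begin{lem}\label{lem:product}
Let $j\in\RR$, $|\theta|\le\frac12$ and $z=j+\theta+\frac12$. Then
\[
\psi(z)-z+3\psi(j)\ge4j^2+2j\theta+2\omega(j),
\]
with equality if $j\in\ZZ$.
\end{lem}
\begin{proof}
Put $\tau=z-j\in[0,1]$, so that $\omega(\tau)=\tau-\tau^2$. The left side minus the right side equals $\omega(z)+\omega(j)-\omega(\tau)$, which is zero for integer $j$. The function equal to $t(1-t)$ on $[0,\frac12]$ and to $\frac14$ beyond is concave, nondecreasing and zero at $0$, hence subadditive. Since $\|\tau\|\le\|z\|+\|j\|$, we get $\omega(\tau)\le\omega(z)+\omega(j)$.
\end{proof}

So convex costs and one equation produce the product $j\theta$. We use $d-1$ such products to cancel the cross terms of a single negative square. Cancelling the cross terms of a square with geometric weights is an idea from the NP-hardness proofs in \cite{pv,matsui}, and nested scales also appear in \cite{rwz}. What we need in addition is that one equation pays for a variable with $N$ values and can carry further data.

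\begin{prop}\label{prop:ridge}
Let $k\ge1$, $m\ge0$ and $d=k+m\ge2$. Let $N,M,K$ be positive integers and $R=dNM$. For $s=1,\dots,K$ let $\xi_s\in[0,M]^d$ with $N\xi_s\in\ZZ^d$, and let $E_s:[0,R]\to\RR$ be $\frac14$-Lipschitz. Suppose we are given the $\xi_s$ and numbers $\hat E_s(v)\in\frac14\ZZ$ with $|\hat E_s(v)-E_s(v)|\le\frac14$ for $v=0,\dots,R$. Put
\[
E^*=\min_{j\in\{0,\dots,N\}^d}\ \sum_{s=1}^KE_s(\xi_s^\top j).
\]
In $O(KR)$ operations one can build an instance of \eqref{eq:qkp} with the following properties.
\begin{enumerate}[(i)]
\item It has $n=\Theta(KR)$ variables in $[0,1]$, $m$ equations, and integer data of magnitude $n^{O(1)}$.
\item The matrix $Q$ has rank $k$ and exactly one negative eigenvalue.
\item After a known scaling and shift, its optimal value is within $K+1$ of $E^*$.
\end{enumerate}
\end{prop}
\begin{proof}
We first work with real variables $j\in[0,N]^d$, $v\in[0,R]^K$ and $z\in[0,N+1]^{d-1}$.

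\emph{Step 1: a quadratic model of the sum.}
Let $\chi_s$ interpolate $v^2+\hat E_s(v)$ linearly between the integers of $[0,R]$. Consecutive values of $\hat E_s$ differ by at most $\frac34$. So the second differences of $\chi_s$ are at least $2-\frac32$, and $\chi_s$ is convex. Define
\[
L_s=\xi_s^\top j\in[0,R],\qquad \eta=\sum_s(L_s-2v_s)\xi_s\in\RR^d,
\]
which are linear in $(j,v)$, and
\[
\Psi(j,v)=\sum_s\chi_s(v_s)+j^\top\eta=\sum_s\bigl(\chi_s(v_s)-2L_sv_s+L_s^2\bigr).
\]
For fixed $j$, the $s$th term is minimized at an integer $v_s$, where it equals $(v_s-L_s)^2+\hat E_s(v_s)$. At any integer this is at least
\[
E_s(L_s)+(v_s-L_s)^2-\tfrac14|v_s-L_s|-\tfrac14\ge E_s(L_s)-1 .
\]
At an integer nearest to $L_s$ it is at most $E_s(L_s)+1$. Let $\Psi^*$ be the minimum of $\Psi$ over integer $j$ and real $v$. We have shown that
\begin{equation}\label{eq:psi}
|\Psi^*-E^*|\le K .
\end{equation}
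With $G=2KRM$, we have $|\eta_t|\le G$ and $|\partial\Psi/\partial j_t|\le G$ on the whole box. Rounding $j$ gives, for all real $(j,v)$ in the box,
\begin{equation}\label{eq:round}
\Psi(j,v)+2G\sum_t\omega(j_t)\ge\Psi^* .
\end{equation}

\emph{Step 2: the instance.}
Put $\rho_t=G(16N)^{d-t}$ and define the linear forms
\[
\sigma_d=Gj_d-\frac{\eta_d}{2G},\qquad
\sigma_t=2\rho_tj_t+\sigma_{t+1},\qquad
\theta_t=\frac{4\rho_t\sigma_{t+1}+\eta_t}{2\rho_t^2}\qquad(1\le t<d).
\]
Downward induction gives $|\sigma_t|\le3N\rho_t$. Hence, for $t<d$,
\[
|4\rho_t\sigma_{t+1}+\eta_t|\le\tfrac34\rho_t^2+G\le\rho_t^2,
\]
so $|\theta_t|\le\frac12$ on the whole box. Thus $\bar z_t=j_t+\theta_t+\frac12$ lies in $[0,N+1]$. With $\Lambda=4dN^2\rho_1^4$, we minimize
\begin{align*}
\Phi(j,v,z)={}&\sum_s\chi_s(v_s)+\sum_{t<d}\rho_t^2\bigl(\psi(z_t)-z_t+3\psi(j_t)\bigr)+G^2\psi(j_d)\\
&-\sigma_1^2+\Lambda\sum_{m<t<d}(z_t-\bar z_t)^2
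\end{align*}
subject to the $m$ linear equations $z_t=\bar z_t$, $t=1,\dots,m$. For $k=1$ the last sum is empty.

\emph{Step 3: its optimal value.}
The function $\psi(z)-z$ is $2N$-Lipschitz on $[0,N+1]$, and $\Lambda e^2-2N\rho_t^2|e|\ge-N^2\rho_t^4/\Lambda\ge-1/(4d)$ for all real $e$. So every feasible point satisfies
\begin{equation}\label{eq:penalty}
\Phi(j,v,z)\ge\Phi(j,v,\bar z)-\tfrac14 .
\end{equation}
By the definitions of $\sigma_t$ and $\theta_t$,
\begin{align*}
\rho_t^2(4j_t^2+2j_t\theta_t)&=\sigma_t^2-\sigma_{t+1}^2+j_t\eta_t\qquad(t<d),\\
G^2\psi(j_d)&=\sigma_d^2+j_d\eta_d+G^2\omega(j_d)-\frac{\eta_d^2}{4G^2}.
\end{align*}
Apply Lemma~\ref{lem:product} for each $t<d$. The squares telescope and cancel $-\sigma_1^2$, leaving
\begin{equation}\label{eq:key}
\Phi(j,v,\bar z)\ge\Psi(j,v)+\sum_{t<d}2\rho_t^2\omega(j_t)+G^2\omega(j_d)-\frac{\eta_d^2}{4G^2},
\end{equation}
with equality for integer $j$. The equality case gives $\min\Phi\le\Psi^*$. In \eqref{eq:key} every $\omega(j_t)$ has a coefficient at least $G^2\ge2G$, and the last term is at least $-\frac14$. So \eqref{eq:round} and \eqref{eq:penalty} give $\min\Phi\ge\Psi^*-\frac12$. By \eqref{eq:psi}, $|\min\Phi-E^*|\le K+1$.

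\emph{Step 4: linear costs.}
Apart from the $k$ squares, $\Phi$ is a sum of convex piecewise linear functions of single variables, with integer breakpoints. Let a variable range over $[0,T]$ and have such a cost $\chi$. Replace the variable by $x_1+\dots+x_T$ with $x\in[0,1]^T$, and its cost by
\[
\chi(0)+\sum_{i=1}^T\bigl(\chi(i)-\chi(i-1)\bigr)x_i .
\]
For a given sum, the cheapest choice fills the $x_i$ in order and costs the value of $\chi$ at that sum. So the minimum is unchanged. Up to a constant, the result is an instance of \eqref{eq:qkp} with $n=KR+dN+(d-1)(N+1)$.

The linear parts of $\sigma_1$ and of the $z_t-\bar z_t$ are independent. Indeed, $z_t$ occurs in only one of them, and the coefficient of $j_1$ in $\sigma_1$ is at least $2\rho_1-KM^2/(2G)>0$. So $Q$ has one negative and $k-1$ positive eigenvalues. Finally, multiplying the equations by $2\rho_1^2N^2$ and the objective by the square of this number clears all denominators. Only differences of the $\hat E_s$ enter the data, so all data have magnitude $(KNM+1)^{O(1)}=n^{O(1)}$.
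\end{proof}

\subsection{Encoding a formula}
We next write the number of violated clauses, approximately, as a short sum of the kind in Proposition~\ref{prop:ridge}.

Fix an integer $\beta\ge1$. For a formula with $\nu$ variables put
\[
D=2^{\beta+1},\qquad T=\lceil\nu/(d\beta)\rceil,\qquad N=D^T .
\]
Call an integer \emph{valid} if it lies in $[0,N)$ and all its digits in base $D$ are even. A digit $2a$ encodes the $\beta$ bits of $a$. After we add unused variables, the vectors $j\in\ZZ^d$ with valid coordinates correspond to the truth assignments.

The truncation by total degree in the next proof is taken from Sherstov \cite{sherstov}.

\begin{lem}\label{lem:trig}
There is an integer $C_0$, depending only on $\beta$, with the following property. Let $1\le\kappa\le\nu$ and $\Gamma=2^{C_0\kappa}$. Given at most $2^\kappa$ clauses with at most $\kappa$ literals each, one can compute in $\Gamma\nu^{O(1)}$ time a sum
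\[
P(j)=\sum_{s=1}^{K_0}\re\bigl(\gamma_s\,e^{2\pi\mathrm i\,\alpha_s^\top j/N}\bigr)
\]
that is within $\frac18$ of the number of violated clauses whenever all $j_t$ are valid. Here $K_0\le\Gamma$, $\alpha_s\in\{0,\dots,N-1\}^d$, and the $\gamma_s\in\mathbb Q(\mathrm i)$ have $O(\nu)$ bits and satisfy $|\gamma_s|\le\Gamma$.
\end{lem}
\begin{proof}
If the $i$th lowest digit of $j_t$ is $2a$, then $j_t/D^i$ lies, modulo $1$, in the arc $[2a/D,(2a+1)/D]$. These $2^\beta$ closed arcs are disjoint. By the Weierstrass theorem there are real trigonometric polynomials $\tau_1,\dots,\tau_\beta$ of period $1$, with coefficients in $\mathbb Q(\mathrm i)$, such that on the arc of $a$ the value of $\tau_p$ is within $\frac1{10}$ of $1$ or of $-1$ according to the $p$th bit of $a$. They depend only on $\beta$ and are built into the algorithm.

Thus each Boolean variable is given by the sign of a number $y=\tau_p(j_t/D^i)$ with $|y|\le1.1$ and $|1-y^2|\le\frac14$. The binomial series gives
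\[
\operatorname{sign}y=y\sum_{h\ge0}\binom{2h}h4^{-h}(1-y^2)^h .
\]
The indicator that a literal is false is $(1\pm\operatorname{sign}y)/2=\sum_{h\ge0}\pi_h(y)$, where
\[
\pi_0(y)=\frac{1\pm y}2,\qquad \pi_h(y)=\pm\frac y2\binom{2h}h4^{-h}(1-y^2)^h\quad(h\ge1).
\]
We have $|\pi_h(y)|\le2\cdot4^{-h}$. A clause is violated when all its literals are false, so its indicator is a product of at most $\kappa$ such series. Expand the product, and keep the terms whose indices $h$ have sum at most $3\kappa+3$. At most $2^{\ell+\kappa}$ terms have index sum $\ell$. So the error is at most
\[
\sum_{\ell>3\kappa+3}2^{\ell+\kappa}\,2^\kappa\,4^{-\ell}=2^{-\kappa-3}.
\]
Let $P$ be the sum of the kept terms over all clauses. Its error is at most $\frac18$.

There is a constant $C_1$, depending only on $\beta$, such that the trigonometric polynomial $\pi_h\circ\tau_p$ has at most $C_1^{h+1}$ terms, whose coefficients have modulus at most $C_1^{h+1}$ and $O(h+1)$ bits. Multiplying out one kept product therefore gives at most $C_1^{4\kappa+3}$ exponentials, with coefficients of modulus at most $C_1^{4\kappa+3}$. There are at most $2^{5\kappa+4}$ kept products in all. Since $D^i$ divides $N$, every frequency is an integer vector divided by $N$, and we reduce this vector modulo $N$. As $P$ is real, we may take real parts term by term.
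\end{proof}

\begin{thm}\label{thm:lower}
Fix $k\ge1$ and $m\ge0$ with $k+m\ge2$, and let $\varepsilon>0$. Unless Weak SETH fails, no algorithm computes the optimal value of \eqref{eq:qkp} in $O(n^{k+m-\varepsilon})$ time. This holds for instances on the unit box, with integer data of magnitude $n^{O(1)}$, in which $Q$ has rank $k$ and exactly one negative eigenvalue. In particular, the rank-one QKP has no $O(n^{2-\varepsilon})$ algorithm.
\end{thm}
\begin{proof}
Suppose there is such an algorithm, and assume $\varepsilon\le\frac12$. Choose $\beta$ and $\delta>0$ with
\[
(1+1/\beta)(1-\varepsilon/d)\le1-2\delta .
\]
Take $C_0$ from Lemma~\ref{lem:trig}, and choose a rational $\zeta\in(0,1)$ with $(4dC_0+1)\zeta\le\delta$. Put $\kappa=\lceil\zeta\nu\rceil$.

First consider a formula with at most $2^\kappa$ clauses, each of width at most $\kappa$. Compute $P$ by Lemma~\ref{lem:trig}, and note that $P\ge-\Gamma^2$ everywhere. Let $\Pi$ be $0$ at valid integers, $\Gamma^2+1$ at all other integers, and linear in between. The minimum of
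\begin{equation}\label{eq:total}
P(j)+\sum_{t=1}^d\Pi(j_t)
\end{equation}
over $\{0,\dots,N\}^d$ is at most $\frac18$ if the formula is satisfiable, and at least $\frac78$ otherwise.

Put $K=K_0+d$, $Y=4(K+1)$ and $M=32Y\Gamma^2$. With $e_t$ the $t$th unit vector, define
\begin{align*}
\xi_s&=M\alpha_s/N, & E_s(v)&=Y\re\bigl(\gamma_se^{2\pi\mathrm iv/M}\bigr) && (1\le s\le K_0),\\
\xi_{K_0+t}&=Me_t, & E_{K_0+t}(v)&=Y\,\Pi(v/M) && (1\le t\le d).
\end{align*}
These functions are $\frac14$-Lipschitz, and $\sum_sE_s(\xi_s^\top j)$ is $Y$ times \eqref{eq:total}. Each number $\hat E_s(v)$ is computed in $\nu^{O(1)}$ time. Proposition~\ref{prop:ridge} gives an instance whose optimal value determines the minimum of \eqref{eq:total} within $(K+1)/Y=\frac14$. This decides satisfiability.

The instance has
\[
2^{\nu/d}\le n=O(KNM)=O(N\Gamma^4)=O\bigl(2^{(1+1/\beta)\nu/d+4C_0\kappa}\bigr).
\]
It is built in $n\nu^{O(1)}=O(n^{3/2})$ time. So the formula is decided in time
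\begin{equation}\label{eq:time}
O(n^{d-\varepsilon})=O\bigl(2^{(1-2\delta)\nu+4dC_0\zeta\nu}\bigr).
\end{equation}

Now let $\mathcal F$ be any formula, with $M_0$ clauses, none of which mentions a variable twice. If $M_0+1>2^{\zeta^2\nu}$, exhaustive search takes $|\mathcal F|^{O(1)}$ time. Otherwise we use the width reduction of Schuler \cite{schuler}. Take the first clause with more than $\kappa$ literals and branch. Either replace it by its first $\kappa$ literals, or set these literals to false and simplify. The formula is satisfiable if and only if one of the two branches is.

On a path of the search tree the second choice is made at most $\nu/\kappa\le1/\zeta$ times. The list of clauses at which it is made determines the path. So there are at most $(M_0+1)^{1/\zeta}\le2^{\zeta\nu}$ leaves. Each leaf is a formula with at most $M_0\le2^\kappa$ clauses of width at most $\kappa$, which we regard as a formula in all $\nu$ variables. By \eqref{eq:time} and the choice of $\zeta$, the total time is $2^{(1-\delta)\nu}|\mathcal F|^{O(1)}$.
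\end{proof}

In the remaining case, $k=1$ and $m=0$, Theorem~\ref{thm:worst} is optimal without any hypothesis.

\begin{prop}
An algebraic computation tree that computes $\min\{-\frac12(\bone^\top x)^2+c^\top x:x\in[0,1]^n\}$ has depth $\Omega(n\log n)$.
\end{prop}
\begin{proof}
Put $t_i=i-\frac12$. Let $c_{(1)}\le\dots\le c_{(n)}$ be the sorted costs, and let $\Delta_p=\sum_{i\le p}(c_{(i)}-t_i)$. The minimum is attained at a vertex, so it equals $\min_{0\le p\le n}\Delta_p$. With $O(n)$ more operations we test whether the minimum is $0$, $\sum c_i=\sum t_i$ and $\sum c_i^2=\sum t_i^2$. If all three hold, then $\Delta_p\ge0$ for all $p$, $\Delta_n=0$, and summation by parts gives
\[
0=\sum_i(c_{(i)}^2-t_i^2)=-\sum_{p<n}\Delta_p\,(c_{(p+1)}-c_{(p)}+1).
\]
So all $\Delta_p$ vanish. The test thus accepts exactly the $n!$ permutations of $t$. By Ben-Or's theorem \cite{benor}, deciding a subset of $\RR^n$ with $n!$ connected components needs depth $\Omega(\log n!)-O(n)$.
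\end{proof}

\section{Conclusions}
In this paper, we removed the convexity assumption from the rank-one quadratic knapsack problem. We lowered its worst-case bound from $O(n^2\log n)$ to $O(n^2)$, and showed that $O(n\log n)$ time suffices on average over the capacity alone. We then proved that the worst-case exponent is $2$ under Weak SETH, and $k+m$ for rank $k$ with $m$ constraints. The convex case takes linear time, so one negative eigenvalue accounts for the whole difference. Except for $k+m=1$, the lower bounds are conditional, and they leave room for savings of a factor $n^{o(1)}$.

\end{document}
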